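# The Monitoring Window of Decentralized Probabilistic Auto-Scaling: A Sharp Stability Threshold for Arbitrary Clock Phases

Claude

*Autonomous unpublished manuscript*

## Abstract

In the decentralized auto-scaling algorithm DEPAS, each node periodically reads a time average of the load and randomly decides to scale in or out. We ask how long the averaging window may be when the clocks are not synchronized. We consider identical nodes with a common period, arbitrary phases, exact readings, no start-up delay, and a window of $m$ whole cycles. For a large system, a narrow load interval and a small workload step, the answer does not depend on the phases. If $m\le4$, the system settles in logarithmic time with high probability. If $m\ge5$, every step that is large compared with the interval is amplified to a fixed size with high probability. When the scaling probabilities are multiplied by a gain of at most one, we determine the critical gain for every phase distribution. For $m=1$, we also prove settling after steps of any bounded size.

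## 1. Introduction

An auto-scaler smooths its load measurements over a monitoring window. A longer window suppresses noise, but it also hides the effect of recent scaling actions. In a decentralized system, those actions are taken by many nodes, each following its own clock.

DEPAS [1, 2] is a simple algorithm of this kind. Once per cycle, a node compares the load with a desired value $L_0$. If they differ by at least $\delta$, the node adds a node or removes itself with a probability proportional to the difference. Caprarescu, Kaslik and Petcu [1] analyze one cycle with synchronized clocks, and remark that synchronization is unnecessary in practice. The monitoring window is a separate parameter of the algorithm [2], but it plays no part in that analysis. The experiments in [3] set it equal to one cycle, and describe longer windows and cycles as making the system more stable.

This paper asks how many cycles the window may cover, and how the answer depends on the clocks. We assume identical nodes, equal periods, exact readings, no start-up delay and a window of $m$ whole cycles. The phases are arbitrary. We also allow the scaling probabilities to be multiplied by a gain $a\in(0,1]$, where $a=1$ gives DEPAS itself.

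We prove that the response of a large system to small workload steps is decided by a critical gain $a^\star$, an eigenvalue of the phase distribution. Below it, the system stops scaling after logarithmically many cycles, with the load inside $(L_0-\delta,L_0+\delta)$. Above it, a step that is large compared with $\delta$ grows to a size independent of $\delta$. Both statements hold with high probability. Moreover,
$$2m\sin^2\frac{\pi}{2m}\le a^\star\le\frac{\pi^2}{2m}.$$
The left side exceeds $1$ for $m\le4$, and the right side is below $1$ for $m\ge5$. In this sense, **DEPAS can average over four cycles but not over five, whatever the phases**.

For many nodes and small errors, DEPAS approaches a delay equation whose coefficient is a periodic measure and whose feedback is discontinuous. The classical $3/2$ criterion covers only $m=1$ when $a=1$. To our knowledge, the exact threshold was known only for a constant coefficient. We reach it for every phase distribution through an energy whose positivity is a weighted Wirtinger inequality.

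Section 2 describes the model and the critical gain, and Section 3 proves the threshold. Section 4 derives a tuning algorithm, and Section 5 gives numerical values. Section 6 discusses related work, and Section 7 concludes.

## 2. DEPAS with a monitoring window

Time is measured in cycles, and the workload is constant for $t\ge0$. Table 1 lists the notation.

**Table 1.** DEPAS notation.

| Symbol | Meaning |
|---|---|
| $n(t)$ | Number of nodes, right-continuous in $t$ |
| $N$ | Real number of nodes at which the load would equal $L_0$ |
| $u(t)$ | Relative load error $L(t)/L_0-1$ |
| $\varepsilon$ | Relative load variation $\delta/L_0\in(0,1)$ |
| $m$ | Window length, a positive integer |
| $a$ | Gain, in $(0,1]$ |
| $\beta_k$ | Distribution of the phases of the nodes present at time $k$ |

Thus $u=N/n-1$ for $t\ge0$. On $[-m,0)$, $u$ is a given bounded measurable function with values above $-1$. Define the *reading* and the scaling rule by
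$$x(t)=\frac1m\int_{t-m}^t u(s)\,ds,\qquad \varphi_\varepsilon(x)=\begin{cases}x,&|x|\ge\varepsilon,\\0,&|x|<\varepsilon.\end{cases}$$

A node with phase $\theta\in(0,1]$ wakes at the times $\theta,\theta+1,\dots$. On waking at time $t$, it changes the number of nodes by $\xi$, an unbiased random rounding of $a\varphi_\varepsilon(x(t))$ to an adjacent integer. The roundings use independent randomness, and $\xi=-1$ means that the node removes itself.

The loop of DEPAS begins by waiting, so a node created at time $t$ first wakes at $t+1$. Consequently, the decisions in any interval $(s,s+1]$ are made by the nodes present at time $s$, once each.

**Definition 1.** The system is *settled at time $t$* if $0<n(t)$, $|u(t)|<\varepsilon$, and no node is added or removed after $t$.

Let $\mathcal M$ be the set of probability measures on $[0,1]$, which is compact in the weak topology. For $\beta\in\mathcal M$, we also write $\beta$ for the periodic measure on $\mathbb R$ obtained by summing its integer translates. Call $f$ *antiperiodic* if $f(t+m)=-f(t)$.

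**Definition 2.** Let $\lambda=\lambda(m,\beta)$ be the largest constant such that
$$\lambda\int_{(0,m]}f^2\,d\beta\le\int_0^m f'^2\,dt \tag{1}$$
for all antiperiodic $f\in H^1_{\rm loc}(\mathbb R)$. The *critical gain* is $a^\star(m,\beta)=m\lambda/2$.

To compute it, consider for $z\in\mathbb C$ the equation
$$f(t)=f(0)+Vt-z\int_{[0,t]}(t-s)f(s)\,d\beta(s),\qquad 0\le t\le1. \tag{2}$$
Here $\beta$ is the measure on $[0,1]$. Let $M(z)$ be the matrix that maps $(f(0),V)$ to $\big(f(1),\,V-z\int_{[0,1]}f\,d\beta\big)$, and let $\Delta(z)$ be its trace. This is the period matrix of Hill's equation $df'=-zf\,d\beta$. The Wronskian is constant, so $\det M(z)=1$.

**Theorem 1.** *The number $\lambda$ depends continuously on $\beta$ and is the least positive root of $\Delta(z)=2\cos(\pi/m)$. Moreover,*
$$2m\sin^2\frac{\pi}{2m}\le a^\star(m,\beta)\le\frac{\pi^2}{2m}. \tag{3}$$
*A point mass attains the lower bound, and the uniform distribution attains the upper bound.*

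*Proof.* The antiperiodic functions with $\int_0^m f'^2\le1$ form a compact set in the uniform norm. Hence $1/\lambda$, the maximum of $\int_{(0,m]}f^2d\beta$ over this set, is attained and is continuous in $\beta$.

A maximizer solves Hill's equation with $z=\lambda$. Conversely, a nonzero antiperiodic solution with $z>0$ satisfies $\int f'^2=z\int f^2d\beta$, so $z\ge\lambda$. Such a solution exists exactly when $M(z)^m$ has eigenvalue $-1$, that is, when $\Delta(z)=2\cos(j\pi/m)$ for some odd $j$. Since $\Delta(0)=2$, the least such $z$ has $j=1$.

Adding (1) for $\cos(\pi t/m)$ and $\sin(\pi t/m)$ gives $\lambda\le\pi^2/m^2$. For the lower bound, the antiperiodic sequence $f(\theta+k)$ contains only frequencies that are odd multiples of $\pi/m$. By Parseval and Cauchy–Schwarz,
$$4\sin^2\frac{\pi}{2m}\sum_{k=0}^{m-1}f(\theta+k)^2\le\sum_{k=0}^{m-1}\big(f(\theta+k+1)-f(\theta+k)\big)^2\le\int_0^m f'^2 .$$
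Integrating over $\theta$ gives the lower bound in (3). Finally, $\Delta(z)=2-z$ for a point mass, and $\Delta(z)=2\cos\sqrt z$ for the uniform distribution. ∎

## 3. Theoretical analysis

**Theorem 2.** *Fix $m$, $a\in(0,1]$ and $\rho>0$. There are constants $\eta_0,c,C>0$, depending only on $m,a,\rho$, such that the following statements hold for every $N$ and all initial phases.*

**a.** *Suppose that $a\le a^\star(m,\beta_0)-\rho$, that $\varepsilon\le\eta\le\eta_0$, and that $|u|\le\eta$ on $[-m,0]$. With probability at least $1-Ce^{-c\varepsilon N}$, the system settles by time $C(1+\log(\eta/\varepsilon))$ and $|u|\le C\eta$ throughout.*

**b.** *Suppose that $a\ge a^\star(m,\beta_0)+\rho$, that $|u|\le\varepsilon$ on $[-m,0)$, and that $\eta=|u(0)|$ satisfies $C\varepsilon\le\eta\le\eta_0$. With probability at least $1-Ce^{-c\eta N}$, we have $|u(t)|>\eta_0$ for some $0<t\le C\log(1/\eta)$.*

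**Corollary 1.** *The conclusion of case a holds for all phases if $am\le4$, and that of case b holds for all phases if $am\ge5$. The assumptions on $u,\varepsilon,\eta$ are those of Theorem 2, and the constants depend only on $m$ and $a$. For DEPAS itself, these are the cases $m\le4$ and $m\ge5$.*

*Proof.* For $m\le4$, (3) gives $a^\star\ge4-2\sqrt2>1$. For $m\ge4$, it gives $ma^\star\ge32\sin^2(\pi/8)>4.68$. For all $m$, it gives $ma^\star\le\pi^2/2<4.94$. ∎

Theorem 2 is proved in Sections 3.1–3.4. The constants $c$ and $C$ may change from line to line.

### 3.1. One cycle

The *state* at an integer time $k$ is
$$Z_k=\big(u(k+\cdot)|_{[-m,0]},\,u(k)\big)\in X:=L^2[-m,0]\times\mathbb R .$$
Its norm is the sum of the norms of the two components.

**Lemma 1.** *There are $A_0,C>0$ with the following property. Let $\|Z_k\|\le A\le A_0$ and $0<\kappa\le1$. Conditionally on the past, with probability at least $1-4e^{-\kappa^2AN/50}$, we have $|u|\le11A$ on $[k,k+1]$, $\|Z_{k+1}\|\le23A$, $\|\beta_{k+1}-\beta_k\|_{TV}\le CA$, and*
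$$\Big|u(t)-u(k)+a\int_{(k,t]}\varphi_\varepsilon(x)\,d\beta_k\Big|\le\kappa A+CA^2,\qquad k\le t\le k+1. \tag{4}$$

*Proof.* Stop at the first time in $(k,k+1]$ at which $|u|>11A$. Up to and including that time,
$$|x(t)|\le A+\int_k^t|u|\le12A\le1,$$
so each $|\xi|$ is a Bernoulli variable with mean $a|\varphi_\varepsilon(x)|$.

Freedman's inequality [4] concerns a martingale starting at zero, with increments bounded by $1$ and total conditional variance at most $v$. It states that the martingale reaches absolute value $s$ with probability at most $2\exp(-s^2/(2v+2s/3))$. Apply it to $\sum(\xi-a\varphi_\varepsilon(x))$ and to $\sum(|\xi|-a|\varphi_\varepsilon(x)|)$, with $v=12An(k)$ and $s=\kappa An(k)$. Since $n(k)\ge N/2$, both sums stay below $s$ in absolute value with the stated probability.

On this event, at most $13An(k)$ nodes are added or removed. Also, $h(t)=n(t)/n(k)-1$ is within $\kappa A$ of $a\int_{(k,t]}\varphi_\varepsilon(x)d\beta_k$. The identity $1+u(t)=(1+u(k))/(1+h(t))$ now gives (4) up to the stopping time.

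For small $A_0$, it follows that $|u(t)|\le4A+\int_k^t|u|$. Gronwall's inequality gives $|u|\le4eA<11A$, so the stopping never occurs. The remaining bounds follow. ∎

**Lemma 2.** *Let $t\ge2m$. If $|x(t)|<\varepsilon$ and the values of $u$ on $[t-2m,t]$ lie in a closed interval $I$ of length less than $2\varepsilon$, then the system is settled at time $t$.*

*Proof.* The interval $I$ misses $(-\infty,-\varepsilon]$ or $[\varepsilon,\infty)$. Assume the first, the other case being symmetric. All readings in $[t-m,t]$ lie in $I$, so no node is removed there and $u$ is nonincreasing there. Hence $-\varepsilon<u(t)\le x(t)<\varepsilon$. As long as $n$ remains unchanged, later readings stay between $u(t)$ and $x(t)$. By induction over the waking times, no node acts again. ∎

### 3.2. The limiting system and its energy

For $b\ge0$, put $G_b(y)=\frac12\max(y^2-b^2,0)$. The subdifferential $\partial G_b(y)$ is $\{\varphi_b(y)\}$ unless $|y|=b$, when it is the segment between $0$ and $y$. The conjugate $G_b^*(p)=\sup_y(py-G_b(y))$ is even and at least $p^2/2$.

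Let $J$ be $(0,\infty)$ or $\mathbb R$. A *trajectory* on $J$ with data $(\beta,b)$ is a right-continuous function $u$ such that
$$du=-a\,p\,d\beta,\qquad p(t)\in\partial G_b(x(t))\ \text{ for }\beta\text{-a.e. }t\in J+m, \tag{5}$$
where $p$ is locally bounded and $x$ is the moving average of $u$. Put
$$q(t)=-p(t-m),\qquad D(t)=G_b(x(t))+G_b^*(q(t))-x(t)q(t).$$
Then $D\ge0$, with equality exactly when $q\in\partial G_b(x)$.

**Lemma 3.** *Let $\beta^j\to\beta$ and $b_j\to b$. Let $u_j,p_j$ be defined on intervals exhausting $J$ and be locally bounded uniformly in $j$. Assume that $p_j\in\partial G_{b_j}(x_j)$ $\beta^j$-a.e., and that*
$$u_j(t)-u_j(s)+a\int_{(s,t]}p_j\,d\beta^j\to0$$
*locally uniformly. Then there are a trajectory $u$ with data $(\beta,b)$ and a subsequence along which $x_j\to x$ locally uniformly on $J+m$ and $p_j\beta^j\to p\beta$ vaguely. If also $\int D_j\,d\beta^j\to0$ on compact sets, then $D=0$ $\beta$-a.e.*

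*Proof.* Locally $|p_j|\beta^j\le C\beta^j$, so a subsequence of $p_j\beta^j$ converges to $p\beta$ for some locally bounded $p$. Along a further subsequence, $u_j$ converges at one point that is not an atom of $\beta$, and hence at all such points. The limit has a right-continuous version with $du=-ap\,d\beta$. Dominated convergence gives $x_j\to x$ locally uniformly.

For each rational $y$,
$$G_{b_j}(y)-G_{b_j}(x_j)-p_j(y-x_j)\ge0,\qquad G_{b_j}(y)-G_{b_j}(x_j)-q_j(y-x_j)\ge-D_j .$$
Integrate against $\chi\,d\beta^j$, with $\chi\ge0$ continuous and compactly supported, and pass to the limit. The first inequality gives $p\in\partial G_b(x)$ a.e. Under the additional hypothesis, the second gives $q\in\partial G_b(x)$ a.e. ∎

**Lemma 4.** *Along a trajectory, define for $t\in J+m$*
$$E(t)=m\,x(t)\big(u(t)+u(t-m)\big)-\int_{t-m}^tu^2\,ds+am\int_{(t-m,t]}G_b^*(p)\,d\beta .$$
*Then $dE=-am\,D\,d\beta$. Moreover, with $\mu=(u(t)+u(t-m))/2$,*
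$$E(t)\ge m\mu^2+\frac{am}2\Big(1-\frac a{a^\star}\Big)\int_{(t-m,t]}p^2\,d\beta. \tag{6}$$

*Proof.* We have $mx'=u(t)-u(t-m)$, so the terms of $dE$ that contain $dt$ cancel. Since $\beta$ has period $m$, what remains is
$$dE=-am\big[x(p-q)-G_b^*(p)+G_b^*(q)\big]d\beta .$$
By (5), $xp-G_b^*(p)=G_b(x)$. This proves the identity.

Put $v=u-\mu$ on $[t-m,t]$. The first two terms of $E$ equal $m\mu^2-\int v^2$. Let $f$ be the primitive of $v$ with $f(t)=-f(t-m)$. Since also $v(t)=-v(t-m)$, integration by parts leaves no boundary term. By (1),
$$\int v^2=a\int fp\,d\beta\le a\Big(\frac1\lambda\int v^2\Big)^{1/2}\Big(\int p^2d\beta\Big)^{1/2}.$$
Thus $\int v^2\le(a^2/\lambda)\int p^2d\beta$. Together with $G_b^*(p)\ge p^2/2$ and $\lambda=2a^\star/m$, this gives (6). ∎

The energy can be constant while scaling continues. The next lemma excludes this below the critical gain, including motion along the edges $x=\pm b$.

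**Lemma 5.** *Let $a<a^\star(m,\beta)$. A bounded trajectory on $\mathbb R$ with $D=0$ $\beta$-a.e. has $p=0$ $\beta$-a.e.*

*Proof.* Call $t$ *regular* if $p,q\in\partial G_b(x)$ at every point of $t+m\mathbb Z$. Then $\beta$-almost every point is regular. A nonzero number belongs to $\partial G_b(y)$ for only one $y$, and $\partial G_b$ is odd. Since $q(t+m)=-p(t)$, we obtain
$$t\text{ regular},\ p(t)\ne0\quad\Longrightarrow\quad x(t+m)=-x(t). \tag{7}$$
We also have
$$dx'=-\frac am\,(p+q)\,d\beta. \tag{8}$$

*Case 1: $|x(t_0)|>b$ at some regular $t_0$.* By (7) and induction, $x(t_0+km)=(-1)^kx(t_0)$ for $k\ge0$. On each interval $(t_0+km,t_0+(k+1)m]$, the function $x$ therefore satisfies (1), and $\int x'^2\ge4x(t_0)^2/m>0$.

Integrate by parts over the first $K$ of these intervals. Since $x$ and $x'$ are bounded, and $p,q$ lie between $0$ and $x$, (8) gives
$$\int x'^2\le C+\frac{2a}m\int x^2d\beta\le C+\frac a{a^\star}\int x'^2 .$$
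So $\int x'^2$ is bounded independently of $K$, a contradiction.

*Case 2: $|x|\le b$ $\beta$-a.e.* Each component of the open set $\{|x|>b\}$ is $\beta$-null, and therefore bounded. By (8), $x$ is affine on it, with equal values at the two ends. Hence this set is empty. If $b=0$, we are done, so assume $b>0$.

On each component of $\{|x|<b\}$, we have $p=q=0$ a.e., so $x$ is affine. If the slope is nonzero, the component is bounded, and $x$ has an extremum at its left endpoint $s$. Suppose that $x(s)=b$, the other sign being symmetric. Then $x'(s-)\ge0$. Since $a\le1$ and $\beta(\{s\})\le1$, (8) shows that the slope is at least $-2b/m$. Equality requires $x'(s-)=0$ and $q(s)=b$. It follows that $|x'|\le2b/m$ a.e.

Now suppose that $p(t)\neq0$ at a regular $t$, say $p(t)>0$. Then $x(t)=b$, and $x(t+m)=-b$ by (7). The slope must equal $-2b/m$ throughout $(t,t+m)$, so $x'(t-)=0$ and $p(t-m)=-b$. Applying (7) at $t-m$ gives $x(t-m)=-b$. This forces the slope $2b/m$ throughout $(t-m,t)$, which contradicts $x'(t-)=0$. ∎

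### 3.3. Proof of Theorem 2, case a

Let $\mathcal K=\{\beta:a^\star(m,\beta)\ge a+\rho/2\}$. This set is compact by Theorem 1.

**Lemma 6.** *For every $\gamma>0$ there are an integer $T$ and $\kappa\in(0,\min(\gamma,1)]$ with the following property. Let $\beta\in\mathcal K$ and $b\in[0,1]$. Let $v$ be a function on $[-m,T]$ with initial state of norm at most $1$ and moving average $x$, such that*
$$\Big|v(t)-v(0)+a\int_{(0,t]}\varphi_b(x)\,d\beta\Big|\le\kappa\qquad(0\le t\le T). \tag{9}$$
*Then $\int_{[k-2m-1,k]}\varphi_b(x)^2d\beta<\gamma^2$ for some integer $k\in[2m+2,T]$.*

*Proof.* Otherwise, take counterexamples with $T_j\to\infty$ and $\kappa_j\to0$. Gronwall's inequality bounds them locally on $[0,\infty)$, uniformly in $j$. By Lemma 3, a subsequence converges to a trajectory $u$ on $(0,\infty)$ with $\beta\in\mathcal K$.

By Lemma 4, its energy is nonincreasing and nonnegative, so $\int^\infty D\,d\beta<\infty$. The bound (6) controls $\mu$ and $\int_{(t-m,t]}p^2d\beta$. Since $u(t)=\mu-\frac a2\int_{(t-m,t]}p\,d\beta$, the functions $u,x,p$ are bounded for large $t$.

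Apply Lemma 3 to the integer shifts of $u$. A subsequence converges to a bounded trajectory on $\mathbb R$ with $D=0$, which has $p=0$ by Lemma 5. Therefore $\int_{[k-2m-1,k]}px\,d\beta<\gamma^2$ for some arbitrarily large $k$.

For the counterexamples, the nonnegative measures $\varphi_{b_j}(x_j)^2\beta^j=p_jx_j\beta^j$ converge vaguely to $px\beta$. They thus satisfy the same strict inequality for large $j$, a contradiction. ∎

Put $\omega=1/(8m)$ and $\gamma=\omega/(2m+3)$, and take $T,\kappa$ from Lemma 6. We divide the run into stages. A stage of *scale* $A\ge\varepsilon$ begins at an integer time when the state has norm at most $A$ and the phase distribution $\beta$ lies in $\mathcal K$. Shift that time to $0$.

Apply Lemma 1 to the next $T$ cycles, with bounds $23^jA$ and accuracy $\kappa/(2T\,23^T)$. The phase distribution moves by $O(A)$, so replacing it by $\beta$ in (4) costs $O(A^2)$. Hence, for small $A$, the function $v=u/A$ satisfies (9) with $b=\varepsilon/A$, except with probability $Ce^{-cAN}$.

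Let $k$ be the first integer given by Lemma 6, and write $x$ for the moving average of $v$. On $W=[k-2m-1,k]$, the oscillation of $v$ is at most
$$2\kappa+\gamma\sqrt{2m+1}\le\omega.$$
Also, $|\varphi_b(x(t))|<\gamma<\omega$ for some $t\in(k-1,k]$. There are two subcases.

**a.1.** If $b\ge\omega$, then $|x(t)|<b$. By Lemma 2, the system is settled at time $t$.

**a.2.** If $b<\omega$, then $|x(t)|<\omega$, so $|v|\le2\omega$ on $W$. Thus $\|Z_k\|\le2\omega(1+\sqrt m)A\le A/2$. A new stage begins at time $k$, with scale $A/2\ge\varepsilon$.

Start with the scale $2m\eta$. There are at most $1+\log_2(2m\eta/\varepsilon)$ stages, each lasting at most $T$ cycles. The scales decrease geometrically, so $|u|\le C\eta$ throughout, and the phase distribution moves by at most $C\eta$ in total. Since $a^\star$ is uniformly continuous, the distribution stays in $\mathcal K$ when $\eta_0$ is small.

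The failure probability is at most $C\sum_{j\ge0}e^{-c2^j\varepsilon N}$. This is at most $Ce^{-c\varepsilon N}$ when $\varepsilon N\ge1$. When $\varepsilon N<1$, the claim is trivial for large $C$. ∎

### 3.4. Proof of Theorem 2, case b

Since $a^\star<a\le1$, (3) forces $m\ge5$.

For $\beta\in\mathcal M$, define a linear operator $P_\beta$ on $X$. Given a history and a value $u_0$, solve
$$u(t)=u_0-a\int_{[0,t]}x\,d\beta\qquad(0\le t\le1),$$
using the measure $\beta$ on $[0,1]$, and return the state at time $1$. Gronwall's inequality bounds $u$ and its variation on $[0,1]$ by a constant times the initial norm. Hence $P_\beta^m$ is compact, by Helly's theorem.

The map $\beta\mapsto P_\beta$ is continuous in operator norm. Indeed, with $F(t)=(\beta-\beta')([0,t])$,
$$\int_{[0,t]}x\,d(\beta-\beta')=x(t)F(t)-\int_0^tx'F .$$
For initial states in the unit ball, $x$ is bounded in $H^1[0,1]$. Since $F(1)=0$, Gronwall's inequality gives $\|P_\beta-P_{\beta'}\|\le C\|F\|_{L^2}$, which tends to zero as $\beta'\to\beta$.

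Finally, $|\varphi_\varepsilon(x)-x|\le\varepsilon$. On the event of Lemma 1, we therefore have
$$\|Z_{k+1}-P_{\beta_k}Z_k\|\le C(\kappa A+A^2+\varepsilon). \tag{10}$$

The state $S=(0,1)\in X$ represents a unit workload step.

**Lemma 7.** *If $a^\star(m,\beta)<a\le1$, then $\limsup_k\|P_\beta^kS\|^{1/k}>1$.*

*Proof.* Iterating (2) gives
$$M_{12}(z)=1+\sum_{j\ge1}(-z)^j\int s_1(s_2-s_1)\cdots(s_j-s_{j-1})(1-s_j)\,d\beta^{\otimes j},$$
$$\Delta(z)=2-z+\sum_{j\ge2}(-z)^j\int(s_2-s_1)\cdots(s_j-s_{j-1})(1+s_1-s_j)\,d\beta^{\otimes j},$$
with integrals over $0\le s_1<\dots<s_j\le1$. Each integral lies in $[0,1/j!]$. Since $e^{2/5}-1<1/2$,
$$|M_{12}(z)-1|<\tfrac12,\qquad|\Delta'(z)+1|<\tfrac12\qquad(|z|\le2/5). \tag{11}$$
In this disc, $\Delta$ decreases along the real axis, and $\operatorname{Im}\Delta(z)$ has the opposite sign to $\operatorname{Im}z$.

Let $u$ be the linear solution starting from $S$. Let $u_k$ be the second component of $P_\beta^kS$, and let $U(t)=\int_0^tu$, so that $U=0$ for $t\le0$. For small $|w|$, put
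$$f(t)=\sum_{k\ge0}w^kU(k+t),\qquad V=\sum_{k\ge0}w^ku_k,\qquad z=\frac{a(1-w^m)}m .$$
Since $x(t)=(U(t)-U(t-m))/m$, the function $f$ solves (2). Shifting the sums gives $(I-wM(z))(f(0),V)^{\mathsf T}=(0,1)^{\mathsf T}$. Therefore
$$\sum_{k\ge0}w^kU(k)=\frac{M_{12}(z)}{\Phi(w)},\qquad\Phi(w)=w+\frac1w-\Delta(z). \tag{12}$$
For $|w|\le1$ we have $|z|\le2/5$, so the numerator does not vanish. It suffices to find a zero of $\Phi$ with $|w|<1$.

Follow $\arg\Phi$ counterclockwise around the sector $|w|<1$, $0<\arg w<2\pi/m$, with small indentations at $1$ and $0$.

1. On $(0,1)$, we have $\Delta(z)<2$, so $\Phi>0$.
2. Near $1$, we have $\Phi\sim a(1-w)$. The argument moves from $0$ to nearly $-\pi/2$.
3. On $w=e^{i\theta}$, $\operatorname{Im}\Phi$ has the sign of $-\sin m\theta$. At $\theta=\pi/m$, we have $\Phi=2\cos(\pi/m)-\Delta(2a/m)$. This is positive by Theorem 1, because $2a/m>\lambda$. At $\theta=2\pi/m$, we have $\Phi=2\cos(2\pi/m)-2<0$. The argument thus returns to $0$ and then reaches $\pi$.
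4. On $w=re^{2\pi i/m}$ with $0<r<1$, $z$ is real, so $\operatorname{Im}\Phi=(r-1/r)\sin(2\pi/m)<0$. Near $0$, we have $\Phi\sim1/w$. The argument approaches $2\pi-2\pi/m$, and the last indentation brings it to $2\pi$.

By the argument principle, $\Phi$ has a zero in the sector. The series (12) therefore has radius of convergence less than $1$, which proves the lemma. ∎

Fix $\beta$ with $a^\star(m,\beta)\le a-\rho$, and write $P=P_\beta$. Since $P^m$ is compact, $X=X_+\oplus X_-$, where $X_+$ is the finite-dimensional spectral subspace for the eigenvalues of modulus greater than $1$. There are numbers $1<\sigma_-<\sigma_+$ and an equivalent norm $|Z|=\max(|Z_+|,|Z_-|)$ such that
$$|PZ_+|\ge\sigma_+|Z_+|,\qquad|PZ_-|\le\sigma_-|Z_-| .$$
Let $\mathcal C=\{Z:|Z_+|\ge|Z_-|\}$ and $\sigma=(\sigma_++\sigma_-)/2$. The triangle inequality gives
$$Z\in\mathcal C,\quad|Z'-PZ|\le\tfrac12(\sigma_+-\sigma_-)|Z|\quad\Longrightarrow\quad Z'\in\mathcal C,\quad|Z'|\ge\sigma|Z|. \tag{13}$$
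By Lemma 7, $S_+\ne0$. Hence $P^{k_0}S$ lies in the interior of $\mathcal C$ for some $k_0$.

Now let $\beta_0$ lie in a small neighborhood of $\beta$, and take $\kappa$, $\eta$ and $\varepsilon/\eta$ small. We have $Z_0=\pm\eta S+O(\varepsilon)$. Applying (10) $k_0$ times shows that $Z_{k_0}\in\mathcal C$ and $\|Z_{k_0}\|\ge c\eta$, except with probability $Ce^{-c\eta N}$.

Choose a small constant $A_1$. From then on, (10) with $A=\|Z_k\|$ implies the hypothesis of (13), as long as $\|Z_k\|\le A_1$ and $\beta_k$ is close to $\beta$. The second condition persists, because the norms grow geometrically and so
$$\|\beta_k-\beta_0\|_{TV}\le C\sum_{j<k}\|Z_j\|\le C(\eta+A_1).$$
Thus $\|Z_k\|>A_1$ for some $k\le C\log(1/\eta)$, and $|u(t)|>A_1/(2m)$ for some $t\le k$. Take $\eta_0\le A_1/(2m)$, so that this $t$ is positive.

The failure probability is at most $C\sum_{j\ge0}e^{-c\sigma^j\eta N}$, which is bounded as in case a. Finitely many of the neighborhoods cover the compact set $\{a^\star\le a-\rho\}$, so the constants can be chosen independently of the phases. ∎

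### 3.5. Large steps

For a window of one cycle, the step need not be small.

**Theorem 3.** *Let $m=1$, $a\in(0,1]$ and $R>1$. There are $\varepsilon_0,c,C>0$, depending only on $a$ and $R$, with the following property for all phases. If $\varepsilon\le\varepsilon_0$ and $1/R\le L/L_0\le R$ on $[-1,0]$, then the system settles by time $C\log(1/\varepsilon)$ with probability at least $1-Ce^{-c\varepsilon N}$.*

*Proof.* Put $y=1+u$ and $\ell=1+x$. Take $\eta_0\le1/2$ from Theorem 2 with $\rho=1$, which is allowed because $a^\star\ge2$. Let $\varepsilon_0=\eta_0/(2+\eta_0)$. Let $R_1$ be the fourth iterate of $R$ under $r\mapsto8r^3$.

Fix a horizon $T$, and stop if $y$ leaves $[1/R_1,R_1]$. There are $O(N)$ decisions until then. By Azuma's inequality, $\sum(\xi-a\varphi_\varepsilon(x))$ stays below any fixed multiple of $N$ in absolute value, except with probability $Ce^{-cN}$. Each node wakes once per cycle. For any fixed $\kappa\in(0,1/2]$, we may therefore assume that
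$$(1-\kappa)\min\Big(1,\inf_{(s,t]}\ell\Big)\le\frac{y(s)}{y(t)}\le(1+\kappa)\max\Big(1,\sup_{(s,t]}\ell\Big)\qquad(0\le s<t\le s+1) \tag{14}$$
up to time $T$ or the stopping time.

If $y\in[1/r,r]$ on $[s-1,s]$, then $\ell\ge1/(2r)$ during the next half cycle. There, (14) gives first $y\le4r^2$ and then $y\ge1/(8r^3)$. Hence $y\in[1/R_1,R_1]$ on $[-1,2]$.

Now let $1+\eta_0\le r\le R_1$ and $t\ge2$, and suppose that $y\in[1/r,r]$ on $[t-3,t)$. Suppose that nodes are added at time $t$. Then $\ell(t)>1$, so there is $s\in(t-1,t]$ with $y(s-)>1$ and $y\le1$ on $[s,t)$. Put $Q=(3r+1)/4$.

- If $y\le Q$ on $[s-\frac12,s)$, then $\ell\le(r+Q)/2$ on $[s,t]$. By (14), $1/y(t)\le(1+\kappa)(r+Q)/2$.
- Otherwise, $y(s')>Q$ for some $s'\in[s-\frac12,s)$. We have $\ell\le r$ up to time $t$, and $\ell\le(r+1)/2$ on $(s'+1,t]$. Using (14) at most twice gives $1/y(t)\le(1+\kappa)^2r(r+1)/(2Q)$.

For small $\kappa$, both bounds are at most $r-\tau$, where $\tau\in(0,\eta_0/2]$ does not depend on $r$. Replacing $r$ by $1/r$ and reversing the inequalities shows likewise that $y(t)\le r-\tau$ after a removal, possibly with a smaller $\tau$.

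The function $y$ falls only at additions and rises only at removals. It therefore stays in $[1/r,r]$, so the stopping never occurs. It also cannot cross $I=[1/(r-\tau),r-\tau]$ without entering it, and cannot leave $I$ once inside.

While $y$ remains on one side of $I$ for longer than a cycle, all readings have the same sign and satisfy $|x|\ge\varepsilon_0$. Then $n$ changes by a relative amount of at least $a\varepsilon_0/2$ per cycle, always in the same direction. So $y$ enters $I$ within a bounded time.

After at most $R_1/\tau$ repetitions, $|u|\le\eta_0$ for a whole cycle. The time needed depends only on $a$ and $R$, and we take it as $T$. Case a of Theorem 2 completes the proof. ∎

## 4. An algorithm for DEPAS tuning

If the phases are unknown, Corollary 1 shows that the gain $a=\min(1,4/m)$ is below the critical gain. If they are known, Algorithm 1 computes the exact limit. Only $m\ge5$ needs to be considered.

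**Algorithm 1** (critical gain).

*Input:* $m\ge5$, and phases $\theta_1<\dots<\theta_g$ held by fractions $w_1,\dots,w_g$ of the nodes.

1. Put $d_i=\theta_{i+1}-\theta_i$, where $\theta_{g+1}=\theta_1+1$.
2. Evaluate $\Delta(z)$ as the trace of $B_g(z)\cdots B_1(z)$, where
$$B_i(z)=\begin{pmatrix}1&d_i\\0&1\end{pmatrix}\begin{pmatrix}1&0\\-zw_i&1\end{pmatrix}.$$
3. Find the root $\lambda$ of $\Delta(z)=2\cos(\pi/m)$ in $[4\sin^2(\pi/2m),\,\pi^2/m^2]$ by bisection.
4. Return $a^\star=m\lambda/2$.

The root exists by Theorem 1. It is unique by (11), since $\pi^2/m^2<2/5$. Each bisection step costs $O(g)$ arithmetic operations.

## 5. Numerical results

The values in this section come from closed formulas, and no simulation was run. For $g$ equal groups with evenly spaced phases, each $B_i$ has trace $2-z/g^2$. This gives $a^\star=2mg^2\sin^2(\pi/(2mg))$.

**Table 2.** The critical gain. DEPAS has gain $1$.

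| $m$ | Synchronized | Two opposite groups | Uniform phases |
|---:|---:|---:|---:|
| 1 | 2.000 | 4.000 | 4.935 |
| 2 | 2.000 | 2.343 | 2.467 |
| 3 | 1.500 | 1.608 | 1.645 |
| 4 | 1.172 | 1.218 | 1.234 |
| 5 | 0.955 | 0.979 | 0.987 |
| 10 | 0.489 | 0.492 | 0.493 |

Spreading the clocks raises the critical gain, but never enough to admit a fifth cycle at gain $1$. For other gains, the phases can decide the outcome. With $m=5$ and $a=0.97$, synchronized nodes amplify small steps, while two opposite groups settle.

## 6. Related work

The analysis in [1] gives one-cycle guarantees for synchronized nodes, and [3] extends the scaling probabilities to heterogeneous nodes. Neither determines which windows are stable. Mitzenmacher [5] showed that old information can harm randomized load balancing, where the number of servers is fixed.

The linear form of (5), when $\beta$ has a density, is
$$u'(t)=-\frac{a\beta(t)}m\int_{t-m}^tu(s)\,ds .$$
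The $3/2$ theorems of Yorke [6] and Yoneyama [7] give stability for $am<3/2$. Theorem 3 follows their method of tracking successive extremes. Krisztin [8] refines such conditions for distributed delays, using pointwise bounds on the coefficients, which are unavailable when clocks cluster. Gil' [9] improves the $3/2$ bound for a single delay and a coefficient close to a constant in an integral sense. These are all sufficient conditions.

For a constant coefficient, the threshold $am=\pi^2/2$ is known; see de Oliveira and Carvalho [10] and Nakata [11, Proposition 2]. The use of a Lyapunov functional in that setting goes back to [10], and no priority is claimed here for the constant-coefficient case of Lemma 4. The reduction of symmetric delayed oscillations to an ordinary differential equation is due to Kaplan and Yorke [12], and Nakata applies it to a uniform window.

Our use of an odd monotone feedback is in the spirit of Zames and Falb [13]. Theorem 1 uses standard theory of Hill's equation [14]. The reduction in Lemma 7 is the usual one for a delay that is a multiple of the period [15]. The new results are the exact threshold for an arbitrary phase measure, its validity for the discontinuous DEPAS rule, and finite-time settling of the random system with constants uniform in the phases.

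## 7. Conclusions

In the model of Section 2, synchronization is not needed for DEPAS to settle, but the monitoring window must be short. For small workload steps, the limit is four whole cycles for every arrangement of the phases. Longer windows require a gain of order $1/m$, and Algorithm 1 computes its exact limit.

The thresholds are explicit, but the constants in Theorems 2 and 3 come from compactness and are not. Case b proves amplification to a fixed size, and does not assert that oscillation continues forever. Large steps for $m=2,3,4$, non-integer windows and start-up delays remain open.
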